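# After One Padded Random Rotation, k-d Trees Can Adapt to the Intrinsic Dimension of Every Data Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vempala gave a bound of $O(d\log d)$ on the number of levels that a randomly rotated k-d tree needs to halve the diameter of a cell, for data of doubling dimension $d$ in $\mathbb R^n$. The data must be fixed before the rotation, and the number of points is restricted. We remove both conditions by padding the points with zeros to dimension $N\ge 2n$ before rotating, and by testing cuts before using them. With probability at least $1-e^{-n}$, a single rotation then serves all finite data sets at once. Every cell halves in diameter within $O(d)$ levels if $N\ge n^{1+\gamma}$ for a fixed $\gamma>0$, and within $O(d\log\log n)$ levels if $N=2n$. For $N\ge 2n$ and $80\le d\le n$ we determine the number of levels up to an absolute constant, and show that no other choice of $N$ directions does better. For $m$ points fixed in advance no padding is needed: with the same splitting rule, all but an $me^{-n}$ fraction of rotations give $O(d)$ levels for every cell.

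**Keywords and phrases** k-d Tree, Doubling Dimension, Random Rotation, Lower Bounds

## 1 Introduction

Bentley's k-d tree [2] organizes a point set by cutting space recursively with axis-parallel hyperplanes. Its cells are boxes, and a step down the tree costs one comparison. These features account for its wide use in search, quantization and regression. In such applications one wants the points that share a cell to be close together. In $\mathbb R^n$, however, it can take $n$ levels to reduce their diameter by a factor of two.

Many data sets have far fewer degrees of freedom than coordinates, so it is natural to ask for a rate that depends on an intrinsic dimension. We use the following standard notion [8], writing $B(x,r)$ for a closed Euclidean ball.

▶ **Definition 1.** A set $S\subseteq\mathbb R^n$ has *doubling dimension* at most $d$ if its intersection with any ball can be covered by $2^d$ balls of half the radius.

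Throughout, $S$ has $m\ge2$ points, $d\ge1$, and trees are binary with one point of $S$ in each leaf. We say that a tree *halves in $L$ levels* if, for every cell $C$ and every cell $C'$ at least $L$ levels below it,
$$\operatorname{diam}(C'\cap S)\le\tfrac12\operatorname{diam}(C\cap S).$$

Dasgupta and Freund [3] showed that with a fresh random direction at each node, a given cell halves within $O(d\log d)$ levels with constant probability. Kpotufe [10] obtained this rate throughout the tree by repeating the random construction and keeping the best outcome. Dhesi and Kar [5] bounded the number of levels needed to shrink a cell by a factor $s$ by $O(d\log s\log(sd))$. Results on random tessellations, due to Plan and Vershynin [14] and to Dirksen and Mendelson [6], imply that $O(d)$ fresh Gaussian hyperplanes suffice to halve one fixed set. In all of these constructions the cells are general polyhedra.

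Vempala [16] recovered boxes by rotating the data once and then cutting along the axes. His main theorem states that, when $d\log d=O(n)$, the tree halves in $O(d\log d)$ levels with probability $1-me^{-\Omega(n)}$. (We comment on this probability in Section 2.) Later work on axis-parallel trees includes search guarantees after a rotation [15] and bounds for full-dimensional distributions [1]. Without any rotation, Guha [7] halves a cell in $O(r^2\log(1+r))$ levels when the data lie in an $r$-dimensional affine subspace.

Vempala also observed that a single basis forces some dependence on $m$, since a large data set can contain a part that is badly aligned with it. For a basis $v_1,\dots,v_n$ of $\mathbb R^n$, the following version of an example in [3] is such a part. Take the points $0,v_1,\dots,v_s$ with $s=\min\{n,2^d-1\}$. An axis-parallel cut removes at most one of them from the cell of the origin, so halving takes $s$ levels.

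We show that extra axes remove this obstruction. Regard $\mathbb R^n$ as a subspace of $\mathbb R^N$ by appending zeros, and use a random orthonormal basis of $\mathbb R^N$. For $N\ge2n$ put
$$\Lambda=\log_2\left(2+\frac{\max\{0,\ln(n/d)\}}{\ln(N/n)}\right).$$

▶ **Theorem 2** (Main). *Let $N\ge 2n$. With probability at least $1-e^{-n}$, a random orthonormal basis $V$ of $\mathbb R^N$ has the following property. For every $d\ge 1$ and every finite $S\subset\mathbb R^n$ of doubling dimension at most $d$, there is a k-d tree for $S$ in the basis $V$ that has depth $O(\log |S|)$ and halves in $c_1d\Lambda$ levels. For any $\delta\in(0,1)$, the algorithm of Section 2 builds such a tree with probability at least $1-\delta$ over its own coin flips. Here $c_1$ is an absolute constant.*

The data may therefore be arbitrarily numerous, and may be chosen by an adversary who knows $V$. For $N=2n$ the bound is $O(d\log\log n)$. If also $N\ge n^{1+\gamma}$, it is $O(d\log(2+1/\gamma))$, with no dependence on $n$ or $m$.

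In the setting of [16], where the data come first, the same algorithm needs no padding.

▶ **Theorem 3.** *Let $N\ge n$, and fix a set $S\subset\mathbb R^n$ of $m$ points and doubling dimension at most $d$. With probability at least $1-me^{-N}$ over $V$, the following holds. For any $\delta\in(0,1)$, the algorithm builds, with probability at least $1-\delta$, a tree of depth $O(\log m)$ that halves in $c_2d$ levels, where $c_2$ is an absolute constant. If $N\ge2n$, the probability over $V$ is also at least $1-e^{-N}-me^{-dN}$.*

With $N=n$ and $\delta=e^{-n}$, this replaces Vempala's $d\log d$ by $d$ and drops the condition relating $d$ to $n$. For a guarantee that covers all data sets, the factor $\Lambda$ is unavoidable, whatever directions and splitting rule are used.

▶ **Theorem 4.** *Let $80\le d\le n$ be integers, let $N\ge2n$, and let $w_1,\dots,w_N\in\mathbb R^n$ be arbitrary. There is a finite $S\subset\mathbb R^n$ of doubling dimension at most $d$ for which no tree with cuts of the form $\langle w_i,x\rangle\le\theta$ halves in $d\Lambda/1280$ levels.*

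Several ingredients come from earlier work. Separating a net with a margin, and then counting the hyperplanes on which a point strays from the net, is the method of [6, 14]. The fact that every vector in a random subspace has many sizable coordinates is due to Kashin [9]. The new steps are a count of the straying hyperplanes that holds for all doubling sets simultaneously, and the construction showing that this count is tight. Like those of [3, 16], our results concern cell diameters. We make no claim about the time for a nearest neighbor search.

## 2 Algorithm

Given the basis $V=\{v_1,\dots,v_N\}$, we work with the scaled coordinates
$$f_i(x)=\sqrt N\,\langle x,v_i\rangle .$$
A *cut* compares one coordinate with a threshold. It *splits* a set if the set has points on both sides of it.

The algorithm draws cuts in batches and keeps a batch only after checking that it halves the diameter. It does not need to know $d$. Random thresholds are taken from [3, 16]. Repeated trials, and alternation with balanced cuts, are taken from [10].

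> **Tested k-d Tree**$(S,V,\delta)$. Run Grow$(S,\emptyset,0)$.
>
> **Grow**$(A,Q,j)$.
> 1. If $|A|=1$, return a leaf.
> 2. If no cut in the list $Q$ splits $A$, set $Q=\text{Batch}(A)$.
> 3. If $j$ is even, choose the first cut in $Q$ that splits $A$. If $j$ is odd, choose an axis-parallel cut that divides $A$ most evenly.
> 4. Let $A^-,A^+$ be the two sides. Return the node with children Grow$(A^\pm,Q,j+1)$.
>
> **Batch**$(A)$. Choose $a\in A$ and set $r=\max_{x\in A}\|x-a\|$. For $k=1,2,4,\dots$, run the following trial $\lceil\log_2(m/\delta)\rceil$ times.
> 1. Draw $k$ independent cuts $f_i(x-a)\le\theta$, with $i$ uniform in $\{1,\dots,N\}$ and $\theta$ uniform in $[-6r,6r]$.
> 2. Group together the points of $A$ that no cut separates, and choose a representative of each group.
> 3. If every point is within $r/4$ of its representative, return the $k$ cuts.

**Figure 1** The Tested k-d Tree algorithm

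A trial succeeds whenever its cuts separate all pairs more than $r/4$ apart. After a successful trial, every group has diameter at most $r/2\le\operatorname{diam}(A)/2$. A trial takes time $O(|A|(n+k))$, and the most even cut is found from the $N$ medians in time $O(|A|N)$. Mapping a data point or query to the basis $V$ takes time $O(nN)$, after which each level costs one comparison.

Some change to the rule of [16] is needed if the failure probability is to vanish as $n$ grows. That rule draws each threshold, untested, from an interval of length proportional to $\operatorname{diam}(A)/\sqrt n$. Fix a finite set and a number $L$, and let $n$ grow. The first $L$ scaled projections converge in law to independent Gaussian projections. So, with probability bounded away from zero, each is at most half as wide as the interval. Each of the first $L$ cuts then misses the set with conditional probability at least $1/2$. Accordingly, the argument in [16] ends with success probability $9/10$ for a given cell. We use no result of that paper in our proofs.

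## 3 Analysis

### 3.1 Outline

The task is to show that a trial with enough cuts succeeds with probability at least $1/2$. We cover the cell by a net at a small constant scale. The net has $2^{O(d)}$ points, so among $O(d)$ random cuts a constant fraction separate any given distant pair of net points with a margin. These cuts are *good* for the pair. A cut is *bad* for a data point if, in the coordinate being cut, the point differs from its net point by more than the margin. It suffices to show that every point has few bad cuts.

For fixed data this follows from concentration on the rotation group. An adversary who knows $V$ can do more harm, because a very short displacement may be concentrated on a few coordinates. To control this we follow each point through nets at scales $\rho,\rho^2,\rho^4,\dots$. At scale $\varepsilon$ there are $\varepsilon^{-O(d)}$ displacements. Apart from a Gaussian tail, each is large on at most an $\varepsilon n/N$ fraction of the coordinates. That scale therefore contributes about
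$$d\,\frac{\ln(1/\varepsilon)}{\ln(N/n)+\ln(1/\varepsilon)}$$
bad cuts. The scales below about $\sqrt{d/n}$ can be handled in a single step, and the sum over the others is $O(d\Lambda)$.

### 3.2 Preliminaries

Since $\sum_if_i(z)^2=N\|z\|^2$, for every $z$ and $t>0$,
$$\#\{i:|f_i(z)|>t\|z\|\}\le N/t^2.\tag{1}$$

Let $A\subseteq B(0,1)$ have doubling dimension at most $d$, and let $0<\varepsilon\le1$. Iterate Definition 1 until the balls have radius at most $\varepsilon/2$, and pick a point of $A$ in each ball that meets it. This gives an $\varepsilon$-net contained in $A$ with at most $(4/\varepsilon)^d$ points. If $0\in A$ and $g$ is a standard Gaussian vector, Dudley's entropy bound [11, Chapter 11] gives
$$\mathsf E\sup_{x\in A}|\langle g,x\rangle|=O\left(\int_0^1\sqrt{d\ln(4/\varepsilon)}\,d\varepsilon\right)=O(\sqrt d).\tag{2}$$

Now fix $V$ and a finite set $T\subset\mathbb R^n$. Let $i_1,\dots,i_k$ be uniform indices and $\sigma_1,\dots,\sigma_k$ uniform signs, all independent, and define
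$$R_k(T)=\mathsf E\max_{u\in T}\Big|\frac1k\sum_{j=1}^k\sigma_jf_{i_j}(u)\Big|.$$
The next lemma is the usual combination of symmetrization and contraction [11, Lemma 6.3 and Theorem 4.12], together with $\mathsf E|f_{i_1}(u)|\le\|u\|$.

▶ **Lemma 5.** *For every $V$ and $T$,*
$$\mathsf E\max_{u\in T}\frac1k\sum_{j=1}^k|f_{i_j}(u)|\le\max_{u\in T}\|u\|+4R_k(T).$$

We also need two standard concentration bounds, from [13, Theorem 5.17] and [4, Theorem II.13].

▶ **Lemma 6.** *Let $t>0$.*

1. *If $N\ge3$, $U$ is uniform in $SO(N)$, and $F$ is $\lambda$-Lipschitz in the Frobenius norm, then $\Pr(F(U)>\mathsf EF+t)\le e^{-c_0Nt^2/\lambda^2}$ for an absolute constant $c_0>0$.*
2. *Let $\Gamma$ be an $s\times D$ standard Gaussian matrix. Then $\Pr(\|\Gamma\|>\sqrt s+\sqrt D+t)\le e^{-t^2/2}$. If $s\ge D$, the least singular value of $\Gamma$ is below $\sqrt s-\sqrt D-t$ with probability at most $e^{-t^2/2}$.*

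### 3.3 Projection properties

For a fixed unit vector $z$ and random $V$, we may write $f_i(z)=\sqrt Ng_i/\|g\|$, where $g$ is standard Gaussian in $\mathbb R^N$. The length $\|g\|$ is independent of these ratios. The Markov and Paley–Zygmund inequalities give
$$\Pr(\|g\|\le2\sqrt N)\ge\tfrac12,\qquad\Pr(\|g\|\ge\sqrt N/2)\ge\tfrac16.\tag{3}$$
We will also use that the unit sphere of $\mathbb R^n$ has an $\varepsilon$-net of size at most $(1+2/\varepsilon)^n$.

Call $z$ *spread* if $|f_i(z)|\ge\kappa\|z\|$ for at least $N/4$ indices $i$. The constant $\kappa$ comes from the following form of Kashin's theorem [9].

▶ **Lemma 7.** *There is an absolute constant $0<\kappa<1/10$ such that any fixed vector is spread with probability at least $1-e^{-4N}$. If $N\ge2n$, then with probability at least $1-e^{-4N}$ all vectors of $\mathbb R^n$ are spread.*

**Proof.** For a unit vector $z$, let $E(z)$ be the event that $|f_i(z)|\le5\kappa$ for at least $11N/16$ indices. If $E(z)$ holds and $\|g\|\le2\sqrt N$, then $|g_i|\le10\kappa$ at those indices. By (3) and a union bound over sets of indices,
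$$\Pr(E(z))\le2^{N+1}(10\kappa)^{11N/16}.$$

Suppose the unit vector $z$ is not spread, and let $z'$ be a unit vector within $\kappa$ of it. By (1), at most $N/16$ indices have $|f_i(z-z')|>4\kappa$, so $E(z')$ holds. For the first claim take $z'=z$. For the second, take $z'$ in a $\kappa$-net of size at most $(3/\kappa)^{N/2}$. In both cases the failure probability is at most
$$2^{N+1}(10\kappa)^{11N/16}(3/\kappa)^{N/2}.$$
Since $11/16>1/2$, a small enough $\kappa$ makes this at most $e^{-4N}$ for all $N$. ◀

The next lemma says that coordinates have Gaussian tails, apart from a heavy part whose weight decreases with the padding. It is a version of the uncertainty principle for random frames (compare [12]).

▶ **Lemma 8.** *With probability at least $1-e^{-2n}$, for all $z\in\mathbb R^n$ and $t>0$,*
$$\frac1N\#\{i:|f_i(z)|>t\|z\|\}\le\max\left\{\frac{512\,n}{Nt^2},\ e^{1-t^2/512}\right\}.$$

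**Proof.** For $1\le s\le N$, put $y_s=16(n+s\ln(eN/s))$. Fix a unit vector $z$ and a set $I$ of $s$ indices. By (3) and the identity $\mathsf Ee^{g_i^2/4}=\sqrt2$,
$$\Pr\Big(\sum_{i\in I}f_i(z)^2>4y_s\Big)\le6\Pr\Big(\sum_{i\in I}g_i^2>y_s\Big)\le6\cdot2^{s/2}e^{-y_s/4}.$$
Sum over a $1/2$-net of the sphere and over all $I$, using $\binom Ns\le(eN/s)^s$. The total is at most
$$6\,(5e^{-4})^n\sum_{s\ge1}(\sqrt2e^{-3})^s\le e^{-2n}.$$

The norm of a linear map is at most twice its maximum on a $1/2$-net. Outside the failure event we therefore have $\sum_{i\in I}f_i(z)^2\le16y_{|I|}$ for all unit $z$ and all nonempty $I$. If $s\ge1$ coordinates of a unit vector exceed $t$ in absolute value, it follows that $st^2\le256(n+s\ln(eN/s))$. Hence $st^2\le512n$ or $t^2\le512\ln(eN/s)$, which is the claim. ◀

▶ **Lemma 9.** *Let $T\subset\mathbb R^n$ be a finite subset of $B(0,\varepsilon)$.*

1. *For every basis $V$, $R_k(T)\le\varepsilon\sqrt{n/k}$.*
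2. *Suppose $T$ is fixed before $V$, and let $W=\mathsf E\max_{u\in T}|\langle g,u\rangle|$. With probability at least $1-e^{-c_0Nk}$, $R_k(T)\le2W/\sqrt k+2\varepsilon$.*

**Proof.** Let $X_i$ be the projection of $\sqrt Nv_i$ onto $\mathbb R^n$. The average of $\|X_i\|^2$ over $i$ is $n$. Therefore
$$R_k(T)\le\frac\varepsilon k\,\mathsf E\Big\|\sum_j\sigma_jX_{i_j}\Big\|\le\varepsilon\sqrt{n/k}.$$
This proves the first part, and also the second when $N\le2$.

Let $N\ge3$. The formula for $R_k(T)$ makes sense for any matrix $U$ with rows $v_1,\dots,v_N$, and defines a seminorm of $U$. The computation above bounds it by $\varepsilon\|U\|_F/\sqrt k$, so it is $(\varepsilon/\sqrt k)$-Lipschitz. It is unchanged when a row changes sign, so we may take $U$ uniform in $SO(N)$.

Given the indices and signs, $\sum_j\sigma_jv_{i_j}$ is uniform on a sphere of radius $\|\sum_j\sigma_je_{i_j}\|$, where the $e_i$ are the standard unit vectors. This radius has mean at most $\sqrt k$. Since $\mathsf E\|g\|\ge\sqrt N/2$,
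$$\mathsf E_VR_k(T)\le\frac{\sqrt N}k\cdot\sqrt k\cdot\frac W{\mathsf E\|g\|}\le\frac{2W}{\sqrt k}.$$
Now apply Lemma 6(1) with $t=\varepsilon$. ◀

### 3.4 Proof of Main Theorem

We prove Theorems 2 and 3 together. Each call of Batch$(A)$ uses a point $a\in S$ and a radius $r$ equal to the distance from $a$ to another point of $S$. There are fewer than $m^2$ such pairs $(a,r)$. Fix one, and let $S'=S\cap B(a,r)$. Then $A\subseteq S'$, and the distribution of the cuts depends on $A$ only through $(a,r)$. So it suffices to separate the distant pairs of $S'$. By translating and scaling we may assume $a=0$ and $r=1$.

Set $h=\kappa/32$ and $q=\kappa/1000$. Fix an absolute constant $0<\rho\le1/16$ so small that
$$128\sqrt\rho\le h/2\qquad\text{and}\qquad4\sqrt\rho+80\rho/h\le q/8.\tag{4}$$
Below, $K$ is a sufficiently large absolute constant, chosen after $\rho$.

Choose, without reference to $V$, a $\rho$-net in $S'$ with at most $(4/\rho)^d$ points. Let $\pi(x)$ be a net point nearest to $x$. A cut $(i,\theta)$ is *good* for a pair $y,y'$ if $\theta$ lies between $f_i(y)$ and $f_i(y')$, at distance more than $h$ from both. It is *bad* for $x\in S'$ if $|f_i(x-\pi(x))|>h$. We say that $V$ is *$k$-stable* for $(a,r)$ if, with probability at least $3/4$ over $k$ random cuts, every $x\in S'$ has fewer than $qk/4$ bad cuts.

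▶ **Lemma 10** (Good cuts). *Let $y,y'\in B(0,1)$ with $\|y-y'\|\ge1/8$, and suppose that $y-y'$ is spread. A random cut is good for $y,y'$ with probability at least $q$.*

▶ **Lemma 11** (Bad cuts).

1. *Suppose $N\ge2n$, $V$ satisfies the conclusion of Lemma 8, and $k\ge Kd\Lambda$. Then $V$ is $k$-stable for $(a,r)$, even if $S$ depends on $V$.*
2. *Suppose $S$ and $(a,r)$ are fixed before $V$, and $k\ge Kd$. Then $V$ is $k$-stable for $(a,r)$ with probability at least $1-e^{-4dN}$.*

We first deduce the theorems and then prove the two lemmas. Suppose that, for some power of two $k\ge Kd$,

> (∗) all differences of points of $S$ are spread, and $V$ is $k$-stable for every pair $(a,r)$.

*One trial.* Consider two net points at distance at least $1/8$. By Lemma 10 and the Chernoff bound, fewer than $qk/2$ of the $k$ cuts are good for them with probability at most $e^{-qk/8}$. The union bound over all such pairs is $(4/\rho)^{2d}e^{-qk/8}\le1/4$. So with probability at least $1/2$, every such pair has at least $qk/2$ good cuts and every point has fewer than $qk/4$ bad cuts.

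On this event, let $x,x'\in S'$ be more than $1/4$ apart. Then $\|\pi(x)-\pi(x')\|\ge1/8$, so some cut is good for $\pi(x),\pi(x')$ and bad for neither $x$ nor $x'$. That cut separates $x$ from $x'$. Hence the trial succeeds.

*All cells.* Every internal node splits its point set, so there are at most $m-1$ calls of Batch. Given the past, a call goes beyond batch size $k$ with probability at most $\delta/m$. Thus with probability at least $1-\delta$, every call returns at most $k$ cuts.

Follow any downward path. Each even level uses a cut of the current batch, and that cut splits no later cell. So within $2k$ levels of any cell $C$, the path reaches a leaf or a cell $C_1$ at which Batch is called. Within $2k$ further levels it reaches a cell $C_2$ whose points no cut of the new batch splits. Those points lie in a single group, so
$$\operatorname{diam}(C_2\cap S)\le\tfrac12\operatorname{diam}(C_1\cap S)\le\tfrac12\operatorname{diam}(C\cap S).$$
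Leaves have diameter zero. The tree therefore halves in $4k$ levels.

*Depth.* Consider a cell with $M\ge2$ points. Any two of them differ in at least $N/4$ coordinates, so some coordinate distinguishes at least $M(M-1)/8$ pairs. Each of these pairs contains a point whose value is not the median value, so there are at least $M/8$ such points. Hence between $M/16$ and $M/2$ points lie strictly on one side of the median. The cut at an odd level thus leaves at most $15M/16$ points in each child, and the depth is $O(\log m)$.

*The probability of* (∗). For Theorem 2, the conclusion of Lemma 8 and the second conclusion of Lemma 7 hold together with probability at least $1-e^{-2n}-e^{-4N}\ge1-e^{-n}$. This event does not involve $S$ or $d$. On it, Lemma 11(1) gives (∗) for every $S$, with $k$ the least power of two that is at least $Kd\Lambda$.

For Theorem 3, let $k$ be the least power of two that is at least $Kd$. By Lemmas 7 and 11(2), (∗) fails with probability at most
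$$\min\{1,\ m^2(e^{-4N}+e^{-4dN})\}\le\min\{1,(me^{-N})^2\}\le me^{-N}.$$
If $N\ge2n$, the second conclusion of Lemma 7 gives the alternative bound
$$e^{-4N}+\min\{1,m^2e^{-4dN}\}\le e^{-N}+me^{-dN}.$$
Both theorems follow, with $c_1=c_2=8K$. It remains to prove the lemmas.

**Proof of Lemma 10.** At least a quarter of the indices have $|f_i(y-y')|\ge\kappa/8$. By (1), at most a $2/36$ fraction have $|f_i(y)|>6$ or $|f_i(y')|>6$. For the remaining fraction, which is at least $7/36$, the good thresholds form a subinterval of $[-6,6]$ of length at least $\kappa/8-2h=\kappa/16$. The probability of a good cut is therefore at least $\frac7{36}\cdot\frac\kappa{192}\ge q$. ◀

**Proof of Lemma 11.** *Part 1.* Let $\rho_l=\rho^{2^l}$ for $l\ge0$. Note that $\sum_l\rho_l\le2\rho$ and $\sum_l\sqrt{\rho_l}\le2\sqrt\rho$. Let $J\ge0$ be the least index with $\rho_J\le\rho\sqrt{d/n}$. Let $\pi_l(x)$ be a point nearest to $x$ in a $\rho_l$-net of $S'$ of size at most $(4/\rho_l)^d$, with $\pi_0=\pi$. Then
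$$x-\pi(x)=\sum_{l=0}^{J-1}\big(\pi_{l+1}(x)-\pi_l(x)\big)+\big(x-\pi_J(x)\big).\tag{5}$$

Call the $l$-th summand a *link of level $l$*. Such a link has length at most $2\rho_l$, and there are at most $(16/\rho_l^3)^d\le\rho_l^{-4d}$ of them. Say that an index $i$ is *large* for a link $u$ of level $l$ if $|f_i(u)|>64\sqrt{\rho_l}$. By Lemma 8 with $t=32/\sqrt{\rho_l}$, the fraction of large indices is at most
$$p_l=\max\{\rho_ln/N,\ e^{-1/\rho_l}\}\le\rho_l.$$

Let $Y$ be the number of the $k$ cuts whose index is large for $u$. Then $\mathsf E\,p_l^{-Y/2}\le(1+\sqrt{p_l})^k\le e^{k\sqrt{p_l}}$. Put
$$\alpha_l=\ln(1/\rho_l),\qquad b_l=\frac{2k\sqrt{p_l}+10d\alpha_l}{\ln(1/p_l)}.$$
Markov's inequality gives $\Pr(Y\ge b_l)\le\rho_l^{5d}$. The sum of these probabilities over all links and levels is at most $\sum_l\rho_l^d\le1/8$. So with probability at least $7/8$, for every $l<J$, each link of level $l$ has $Y<b_l$.

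We next bound $\sum_{l<J}b_l$. With $\beta=\ln(N/n)$ we have $\ln(1/p_l)=\min\{\beta+\alpha_l,1/\rho_l\}\ge1$, and so
$$\sum_{l<J}\frac{\alpha_l}{\ln(1/p_l)}\le\sum_{l<J}\alpha_l\rho_l+\sum_{l<J}\frac{\alpha_l}{\beta+\alpha_l}.$$
The first sum on the right is at most $\sum_l\sqrt{\rho_l}\le1$. In the second, every term is at most $1$ and $\alpha_l$ doubles at each step. We divide its terms into three classes.

- The term $l=0$ contributes at most $1$.
- The terms with $\alpha_l\le\beta$ contribute at most $2$, by comparison with a geometric series.
- For $1\le l<J$ we have $\rho_l>\rho\sqrt{d/n}\ge\sqrt{\rho_l}\sqrt{d/n}$, that is, $\alpha_l<\ln(n/d)$. So the remaining terms satisfy $\beta<\alpha_l<\ln(n/d)$, and there are at most $1+\Lambda$ of them.

The total is at most $5+\Lambda\le6\Lambda$. Consequently
$$\sum_{l<J}b_l\le4\sqrt\rho\,k+60d\Lambda.\tag{6}$$

For the last term of (5), take $T=\{x-\pi_J(x):x\in S'\}$. Since $k\ge d$, Lemmas 5 and 9(1) give
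$$\mathsf E\max_{u\in T}\frac1k\sum_j|f_{i_j}(u)|\le\rho_J+4\rho_J\sqrt{n/k}\le5\rho.$$
With probability at least $7/8$ this maximum is at most $40\rho$. In that case each $u\in T$ has $|f_{i_j}(u)|>h/2$ for at most $80\rho k/h$ cuts.

With probability at least $3/4$, both events hold. If an index $i$ is large for none of the links of $x$, then by (4) those links contribute at most $128\sqrt\rho\le h/2$ to $|f_i(x-\pi(x))|$. So a cut that is bad for $x$ either has an index that is large for one of these links, or has $|f_i(x-\pi_J(x))|>h/2$. By (4) and (6), the number of such cuts is at most
$$(4\sqrt\rho+80\rho/h)k+60d\Lambda\le qk/8+60k/K<qk/4.$$

*Part 2.* Take $T=\{x-\pi(x):x\in S'\}\subset B(0,\rho)$. By (2), the quantity $W$ in Lemma 9 is $O(\sqrt d)$. For $k\ge Kd$, Lemma 9(2) therefore gives $R_k(T)\le3\rho$ with probability at least $1-e^{-4dN}$. For such a basis, Lemma 5 and Markov's inequality show that
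$$\max_{u\in T}\frac1k\sum_j|f_{i_j}(u)|\le52\rho$$
with probability at least $3/4$. Every point then has at most $52\rho k/h<qk/4$ bad cuts. ◀

### 3.5 Proof of the lower bound

The set for Theorem 4 consists of the origin and a cluster far from it. For any short list of the given directions, some point of the cluster is orthogonal to all of them, and so it accompanies the origin down the tree. The cluster is built in stages, each of which disposes of $\Omega(d)$ directions at a much finer scale than the stage before.

**Proof of Theorem 4.** Put
$$b=\lfloor d/80\rfloor,\qquad D=16b,\qquad\eta_0=10^{-6}n/N,\qquad\eta_l=\eta_0^{2^l}.$$
Note that $\sum_{j\ge l}\eta_j\le2\eta_l$. Let $J$ be the largest $l\ge1$ with $\eta_l^3\ge d/n$, or $J=0$ if there is none. We have $\eta_{J+1}^3<d/n$ and $\eta_0\ge(n/N)^{21}$. Hence $\ln(n/d)<126\cdot2^J\ln(N/n)$, which gives
$$\Lambda\le J+7.\tag{7}$$

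*The case $J=0$.* By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of $\{0,1\}^d$. A greedy choice therefore gives $S\subseteq\{0,1\}^d\subset\mathbb R^n$ with $|S|\ge e^{d/8}$ and all distances greater than $\sqrt d/2\ge\operatorname{diam}(S)/2$. Its doubling dimension is at most $d$, since $|S|\le2^d$. In any binary tree, some cell at depth $\lfloor d/8\rfloor$ contains two points of $S$. By (7) this proves the theorem when $J=0$.

From now on $J\ge1$.

*Blocks and labels.* For $1\le l\le J$, let $M_l=\lceil\eta_l^{-3}\rceil$. Divide $\{1,\dots,N\}$ into $bM_l$ numbered blocks, possibly empty, each of size at most $\lceil N/(bM_l)\rceil$. Let $\Omega_l$ be the set of choices of $b$ blocks. Then:

- any $b$ indices are covered by some member of $\Omega_l$;
- each member covers at most $s_l=N\eta_l^3+b$ indices;
- $|\Omega_l|\le(eM_l)^b\le\eta_l^{-4b}$.

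By comparing volumes, a maximal $\eta_l$-separated subset of $B(0,\eta_{l-1}/100)\subset\mathbb R^D$ has at least
$$(100\eta_{l-1})^{-D}\ge\eta_{l-1}^{-D/2}=\eta_l^{-4b}$$
points. So there is a map $\phi_l$ from $\Omega_l$ into this ball whose values are pairwise at least $\eta_l$ apart. Fix a unit vector $\xi_0\in\mathbb R^D$. For $\omega=(\omega_1,\dots,\omega_J)\in\Omega_1\times\dots\times\Omega_J$, define the label
$$\xi_\omega=\xi_0+\sum_{l=1}^J\phi_l(\omega_l).$$
All labels lie within $1/100$ of $\xi_0$. If $\omega$ and $\omega'$ first differ in position $l$, then
$$\|\xi_\omega-\xi_{\omega'}\|\ge\eta_l-2\sum_{j>l}\frac{\eta_{j-1}}{100}\ge\frac{\eta_l}2.\tag{8}$$

*The point set.* Let $H_{\omega,l}$ be the span of the vectors $w_i$ whose indices are covered by $\omega_1,\dots,\omega_l$, with $H_{\omega,0}=\{0\}$. Let $P_{\omega,l}$ be the orthogonal projection onto $H_{\omega,l}\cap H_{\omega,l-1}^\perp$. It has rank at most $s_l$ and depends only on $\omega_1,\dots,\omega_l$. For a given $l$ there are at most $\prod_{j\le l}\eta_j^{-4b}\le\eta_l^{-8b}$ such projections.

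We claim that some $n\times D$ matrix $G$ has all its singular values in $[0.9,1.1]$ and satisfies
$$\|P_{\omega,l}G\|\le\eta_l/100\qquad\text{for all }\omega,l.\tag{9}$$
Take $G$ with independent Gaussian entries of mean zero and variance $1/n$. Apply Lemma 6(2) with $t^2=18b\ln(1/\eta_l)$ to each projection of level $l$. Except with probability $\eta_l^{-8b}\eta_l^{9b}\le\eta_l$, all of them satisfy
$$\|P_{\omega,l}G\|\le\sqrt{\frac{N\eta_l^3}n}+10\sqrt{\frac{b\ln(1/\eta_l)}n}\le\eta_l\left(10^{-3}+10\sqrt{\eta_l\ln(1/\eta_l)}\right)\le\frac{\eta_l}{100}.$$
Here we used $N\eta_l/n\le10^{-6}$, $b/n\le\eta_l^3$ and $\eta_l\le10^{-12}$. Also $D\le d\le\eta_1^3n$, so Lemma 6(2) with $t=\sqrt n/20$ puts the singular values in $[0.9,1.1]$ except with probability $2e^{-n/800}$. These failure probabilities sum to less than $1$, which proves the claim.

Fix such a $G$, and define
$$y_\omega=G\xi_\omega-\sum_{l=1}^JP_{\omega,l}G\xi_\omega .$$
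This vector is orthogonal to $H_{\omega,J}$. Let $S$ consist of the origin and all the points $y_\omega$.

*Dimension and diameter.* Suppose $\omega$ and $\omega'$ first differ in position $l$, and put $z=\xi_\omega-\xi_{\omega'}$. Their projections agree at levels below $l$, and labels have norm at most $2$. By (8) and (9),
$$\|y_\omega-y_{\omega'}-Gz\|\le\sum_{1\le j<l}\frac{\eta_j}{100}\|z\|+4\sum_{j\ge l}\frac{\eta_j}{100}\le\frac{\|z\|+8\eta_l}{100}\le0.17\|z\|.$$
Similarly $\|y_\omega-G\xi_\omega\|\le\|\xi_\omega\|/100$. So the map $0\mapsto0$, $\xi_\omega\mapsto y_\omega$ multiplies every distance by a factor in $[0.7,1.3]$.

Consider points of $S$ that lie in a ball of radius $r$ and are pairwise more than $r/2$ apart. Their preimages in $\mathbb R^D$ have pairwise distances between $r/3$ and $3r$. By comparing volumes there are at most $19^D\le2^{80b}\le2^d$ of them. The balls of radius $r/2$ around a maximal such family cover the part of $S$ in the ball, so $S$ has doubling dimension at most $d$. Moreover, for every $\omega$,
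$$\operatorname{diam}(S)\le1.3\cdot1.01<2\cdot0.7\cdot0.99\le2\|y_\omega\|.\tag{10}$$

*The tree.* Take any tree with cuts of the permitted form. List the directions of the first $bJ$ cuts on the path of the origin, or of all of them if the path is shorter. Divide the list into $J$ groups of size at most $b$, and choose $\omega_l\in\Omega_l$ covering the $l$-th group. Then $\langle w_i,y_\omega\rangle=0$ for every listed direction, so none of these cuts separates $y_\omega$ from the origin.

Since leaves contain single points, the path does reach depth $bJ$, and its cell there contains both $0$ and $y_\omega$. By (10), the points in that cell have diameter greater than $\operatorname{diam}(S)/2$. Finally, $b\ge d/160$, and $J\ge\Lambda/8$ by (7). Thus $bJ\ge d\Lambda/1280$. ◀
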